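# How Many Commitments Must Be Broken?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the optimal commitment problem, an experiment pays off only if it runs for $\tau$ samples, and switching to a new target population forfeits the progress made so far. We ask: *How many switches does a good policy need to hold in reserve?* We consider populations defined by a cutoff on a finely graded biomarker, with sub-Gaussian outcomes, rewards of order $\tau$, a net utility that grows with the cutoff in a Lipschitz manner, and an average effect that falls at least linearly with it. With $k$ switches, regret of order $\tau^{2/3}(\log^{(k)}\tau)^{1/3}$ is achievable, where $\log^{(k)}$ is the $k$-fold logarithm, floored at one. A Gaussian instance shows that this order cannot be improved, uniformly in $k$. Hence $\log^*\tau-O(1)$ switches are necessary and sufficient for the best rate $\tau^{2/3}$. For the Gaussian instance and every fixed $k$, we also find the leading constant. Tying $k\ge2$ switches to $k$ pre-specified decision points multiplies it by exactly $3^{1/3}$.

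## 1 Introduction

A trial sponsor wants approval for the widest population in which a treatment works on average. Aiming slightly too narrow loses a little of the market. Aiming slightly too wide loses the whole trial. The sponsor may abandon a trial and start a narrower one, but the new trial counts its subjects from zero. Hüyük et al. (2023) formalized this as the *optimal commitment problem* (OCP). They studied when a single commitment should be broken and proposed a heuristic that may switch populations any number of times.

Switches are scarce, however. Each needs a new protocol, and family-wise error control by Bonferroni correction requires a cap on their number (Hüyük et al., 2023, Appendix B.1). This leads to our question: *What does a cap of $k$ switches cost, and how large must $k$ be before the cap stops mattering?*

In bandit problems with a continuous unknown, limited adaptivity changes the exponent of the regret. OCP turns out to behave differently. One switch already attains the optimal exponent, and each further switch applies another logarithm to the remaining overhead. The further switches are rarely used. Their value lies in allowing a bolder first choice of population.

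**Contributions** First, for a Gaussian instance with linear effects and rewards, we determine the optimal regret with $k$ switches, including its leading constant for every fixed $k$. Second, in the same instance, we determine the value of choosing *when* to switch (both in Section 3). Third, we give an algorithm that attains the optimal order for all $k$ at once, over a nonparametric class of decreasing effect curves (Section 4). To our knowledge, these are the first regret bounds for OCP.

## 2 Optimal commitment with limited switches

**Populations** The atomic-populations are biomarker levels $\mathcal X=\{1/K,2/K,\dots,1\}$, where $K\ge\tau$. Each has propensity $1/K$. Level $x$ has an unknown outcome distribution with mean $\theta_x$. A population $X\subseteq\mathcal X$ has size $\eta_X=|X|/K$ and average effect $\bar\theta_X$. A *cutoff* $u\in\mathcal X$ defines $X_u=\{x\le u\}$, and we write $\bar\theta(u)=\bar\theta_{X_u}$.

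**Experiments** At each step, an experiment on $X$ costs $C_X$, draws a level $x$ uniformly from $X$, and reveals $x$ and an outcome $y$. If it lasts $\tau$ steps and the mean $\mu_\tau$ of its own outcomes exceeds $\alpha/\sqrt\tau$, it succeeds and pays $R_X$. We allow any $0\le\alpha\le\tau^{1/18}/2$, which includes every fixed $\alpha\geq0$ once $\tau$ is large.

**Meta-experimenter** A policy, possibly randomized, starts one experiment. After each step it may continue, stop for good, or start a new experiment. Earlier data may guide these decisions but do not enter the new test. The process ends at the first success. Every start after the first is a *switch*, even if it repeats the same design. Counting time across experiments, we compare two classes of policies:

- $\Pi_k$ contains the policies that switch at most $k$ times.
- $\Pi_k^{\rm fix}\subset\Pi_k$ contains those that can switch only at $k$ deterministic times $N_1<\dots<N_k$, which may depend on $\tau$.

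**Objective** The utility $G$ is the reward received minus all costs. An oracle that knows the effects, and whose test never errs, earns
$$G^\circ=\max\big(\{0\}\cup\{R_X-\tau C_X: X\text{ is viable},\ \bar\theta_X\ge0\}\big).$$
The *regret* of a policy is $G^\circ-\mathbb E[G]$. Finally, define
$$\ell_0=\tau,\qquad \ell_{k+1}=\max\{1,\log\ell_k\},\qquad \ell_\infty=1,\qquad \log^*\tau=\min\{k:\ell_k=1\}.$$

## 3 Warm-up: What is one more switch worth?

We begin with an instance in which only the overall level of the effect is unknown. Every nonempty population is viable, and
$$y\mid x\sim\mathcal N(\theta-2x+1/K,\,1),\qquad C_X=C,\qquad R_X=R\,\eta_X,\qquad R=r\tau C .$$
Here $\theta\in\Theta=[\theta_-,\theta_+]$, and $r,\theta_-,\theta_+$ are constants with $0<1/r<\theta_-<\theta_+<1$.

Then $\bar\theta(u)=\theta-u$, and $\bar\theta_X\le\theta-\eta_X$ for every $X$. The oracle therefore targets the largest cutoff not exceeding $\theta$. These are the "amber" instances of Hüyük et al. (2023), in which a proper subpopulation is the best target.

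Let $\mathrm{Reg}_k$ and $\mathrm{Reg}_k^{\rm fix}$ denote the smallest worst-case regret over $\Theta$ in the two policy classes. All three propositions in this section also hold if the worst case is replaced by the average under the uniform prior on $\Theta$. Proofs are in Appendix A.

**Proposition 1 (Iterated logarithm).** *In the warm-up instance, for every fixed $k\ge1$, as $\tau\to\infty$,*
$$\mathrm{Reg}_k=(1+o(1))\Big(\tfrac92\,CR^2\,\ell_k\Big)^{1/3}.$$
*This is attained by policies that make a second switch with probability tending to zero.*

Intuitively, a policy explores for $n$ steps and then commits to a cutoff $z$ standard errors below its estimate of $\theta$. It pays $Cn+Rz/\sqrt n$, which is $3(CR^2z^2/4)^{1/3}$ at the best $n$. With probability about $e^{-z^2/2}$ the cutoff is too wide, and the policy must try again with one switch fewer. It should therefore choose $z^2\approx2\log(\mathrm{Reg}_{k-1}/\mathrm{Reg}_k)$. Starting from $\mathrm{Reg}_0\asymp\tau$, this gives $z^2\approx\frac23\ell_k$.

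A commitment that is only barely feasible can take a very long time to resolve. The policy in our proof avoids this with a slowly decreasing threshold, which breaks such commitments early. Pre-specified decision points are less flexible:

**Proposition 2 (Value of timeliness).** *In the warm-up instance, as $\tau\to\infty$, we have $\mathrm{Reg}_1^{\rm fix}=(1+o(1))\mathrm{Reg}_1$. For every fixed $k\ge2$,*
$$\mathrm{Reg}_k^{\rm fix}=(1+o(1))\Big(\tfrac{27}2\,CR^2\,\ell_k\Big)^{1/3}=(3^{1/3}+o(1))\,\mathrm{Reg}_k .$$

Intuitively, each decision point must come late enough to verify a commitment that it leaves standing. This pushes the second one to about $\tau^{2/3}\ell_{k-1}$. A timely policy recovers from a mistake at a cost of only $\tau^{2/3}\ell_{k-1}^{1/3}$. Mistakes are thus more expensive on a fixed calendar, and $z^2$ must triple.

The lower bound persists when $k$ grows with $\tau$:

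**Proposition 3 (Uniform lower bound).** *There is a universal $c_0>0$ such that, in the warm-up instance, for all sufficiently large $\tau$ and all $k\in\{1,2,\dots,\infty\}$,*
$$\mathrm{Reg}_k\ge c_0\,(CR^2\ell_k)^{1/3}.$$

## 4 A general algorithm: Ladder-OCP

We now drop the parametric form. The viable populations are the $X_u$ with $u>u_{\min}$, for a constant $u_{\min}\in(0,1)$. For constants $B,\Lambda,\gamma>0$, we assume:

1. $R_{X_u}=\tau g(u)$ and $C_{X_u}=c(u)$, where $g,c:[u_{\min},1]\to[0,B]$. The net utility $U=g-c$ is nondecreasing and $\Lambda$-Lipschitz, with $U(u_{\min})=0$.
2. $|\theta_x|\le B$, and $y-\theta_x$ is $1$-sub-Gaussian given $x$.
3. $\bar\theta(u)-\bar\theta(u')\ge\gamma(u'-u)$ for all viable cutoffs $u<u'$.

The best target may now be everyone, a subpopulation, or no one. The reward and cost curves used by Hüyük et al. (2023) satisfy Assumption 1 with $u_{\min}=0.6^5$.

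> **Algorithm 1: Ladder-OCP**
>
> **Input:** batch sizes $n_1,\dots,n_k$ and thresholds $m=b_1>b_2>\dots>b_k>0$.
>
> Set $u\leftarrow1$ and start an experiment on $X_u$. For $j=1,\dots,k$:
>
> (i) Run the current experiment for $n_j$ more steps. From this batch alone, estimate the effect of each viable cutoff $u'\le u$:
> $$\hat\theta_j(u')=\frac{u}{u'n_j}\sum_i y_i\mathbb 1\{x_i\le u'\}.$$
> (ii) If $j=1$ or $\hat\theta_j(u)<b_j$, replace $u$ by the largest viable $u'\le u$ with $\hat\theta_j(u')\ge m$, and start a new experiment on $X_u$. If there is no such $u'$, stop for good.
>
> Run the last experiment to its end, then stop.

Ladder-OCP belongs to $\Pi_k^{\rm fix}$ and never widens its target. Its thresholds fall from one decision to the next, so a commitment that has passed one check is likely to pass the following one.

**Proposition 4 (Achievability).** *Under Assumptions 1–3, let $1\le k\le\log^*\tau$ and $\sigma^2=1+B^2$. Run Ladder-OCP with*
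$$m=\tau^{-1/3}\ell_k^{1/3},\qquad b_j=2^{1-j}m,\qquad n_j=\Big\lceil \frac{128\sigma^2}{u_{\min}^2}\cdot\frac{8^j\,\ell_{k+1-j}}{m^2}\Big\rceil .$$
*For sufficiently large $\tau$, its regret is $O(\tau^{2/3}\ell_k^{1/3})$, and it makes a second switch with probability below $1\%$. The implied constant and the required size of $\tau$ depend only on $B,\Lambda,\gamma,u_{\min}$.*

For $k>\log^*\tau$ we have $\ell_k=1$, and we simply leave the extra switches unused. The warm-up instance satisfies Assumptions 1–3 once its targets are restricted to cutoffs above $1/r$. Propositions 3 and 4 therefore match, and together they answer our question:

**Corollary (Number of switches).** *Consider any class of environments that satisfies Assumptions 1–3 with common constants and contains the restricted warm-up instance. Its minimax regret with $k\ge1$ switches is $\Theta(\tau^{2/3}\ell_k^{1/3})$, uniformly in $k$. It is $O(\tau^{2/3})$ if and only if $k\ge\log^*\tau-O(1)$.*

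## 5 Related work

**Optimal commitment and adaptive enrichment** Hüyük et al. (2023) derive structural properties of the optimal policy for one experiment. They evaluate their multi-population algorithm, Bayes-OCP, by simulation and leave performance guarantees open. We bound what any policy can achieve, but we do not analyze Bayes-OCP itself.

Enrichment designs adapt the population at interim analyses (Simon and Simon, 2013; Ondra et al., 2019). Curth et al. (2023) seek a large subpopulation with positive average effect by successively removing subgroups. In these designs, data from retained subgroups still count toward the final test. In OCP they do not.

**Limited adaptivity** Our closest precedent is Cheung et al. (2017). They obtain regret $O(\log^{(k)}T)$ for pricing with $k$ price changes when demand belongs to a known finite set. We borrow their idea of phases whose lengths grow as a tower of exponentials. Iterated logarithms also describe best-arm identification with few rounds (Agarwal et al., 2017). The idea of checking a commitment after making it appears in double explore-then-commit (Jin et al., 2021).

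For minimax bandit regret, where alternatives can be arbitrarily close, limited batches or switches change the exponent instead (Perchet et al., 2016; Gao et al., 2019; Simchi-Levi and Xu, 2019). Our unknown is also continuous, yet the iterated logarithm appears. The reason is that a commitment can be placed a few standard errors inside the feasible region, and verifying it is free whenever it is kept.

**Table 1: The cost of limited adaptivity.**

| Problem | Unknown | Regret |
|---|---|---|
| Bandits, $k$ batches | Continuous | $T^{1/(2-2^{1-k})}$, up to logarithms |
| Pricing, $k$ price changes | Finite set | $O(\log^{(k)}T)$ |
| **OCP, $k$ switches (this paper)** | Continuous or nonparametric | $\Theta\big(\tau^{2/3}(\log^{(k)}\tau)^{1/3}\big)$ |

## 6 Conclusion

Under our assumptions, the number of switches determines the order of the regret, while the freedom to time them affects only the constant. The results are asymptotic, and we report no simulations. Since $\ell_k$ grows very slowly, the leading constants should not be read as predictions for a trial of practical size. The exact constant for unlimited switches remains open, as does the case of unordered atomic-populations.

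## Ethics statement

The OCP objective rewards widening a population until its average effect is barely positive. The oracle's target can therefore include subjects whom the treatment harms. This is a feature of the objective, not a recommendation. Error control, on the other hand, is inexpensive. Under Assumption 2, taking $\alpha=\sigma\sqrt{2\log((k+1)/\varepsilon)}$ bounds the family-wise error rate by $\varepsilon$. For $k\le\log^*\tau$ and large $\tau$, this value lies in our allowed range.

## A Proofs of propositions

Throughout, $\tau$ is sufficiently large, $\delta=\tau^{-4/9}$, and $\xi$ is standard normal with c.d.f. $\Phi$. A probability is *negligible* if it is smaller than every power of $1/\tau$.

In the warm-up instance we scale utilities so that $C=1$ and $R=r\tau$. Its cutoffs above $1/r$ then satisfy Assumptions 1–3 with $c\equiv1$, $\gamma=1$, $\Lambda=r$, and $B=\max\{r,2\}$. The *adjusted outcomes* $y+2x-1/K$ are i.i.d. $\mathcal N(\theta,1)$, whichever populations are targeted. We prove upper bounds for the worst case and lower bounds for the uniform prior, which covers both criteria.

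### A.1 Four lemmas

Call a completed experiment on $X$ *misleading* if $|\mu_\tau-\bar\theta_X|>\delta/2$.

**Lemma 1 (Tests are accurate).** *Given the history at its start, an experiment is completed and misleading with negligible probability. A completed experiment that is not misleading succeeds if $\bar\theta_X>\delta$ and fails if $\bar\theta_X<-\delta$.*

*Proof.* By Hoeffding's lemma and Assumption 2, $y-\bar\theta_X$ is $\sigma$-sub-Gaussian with $\sigma^2=1+B^2$. The probability is therefore at most $2\exp(-\tau^{1/9}/(8\sigma^2))$. The second claim follows from $0\le\alpha/\sqrt\tau\le\delta/2$. □

For Ladder-OCP, let $N_j=n_1+\dots+n_j$. Let $e_j$ be the largest error $|\hat\theta_j(u')-\bar\theta(u')|$ among the estimates from batch $j$, with $e_j=0$ if the algorithm has already stopped. Write $\bar c=\max c$.

**Lemma 2 (Regret of the ladder).** *Under Assumptions 1–3, if $N_k<\tau$, then Ladder-OCP with any estimators $\hat\theta_j$ has regret at most*
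$$\bar c\,n_1+\frac{\tau\Lambda}{\gamma}\Big(m+\sum_{j=1}^k\mathbb Ee_j\Big)+\bar c\sum_{j=1}^{k-1}N_{j+1}\,\mathbb P(e_j+e_{j+1}>b_j-b_{j+1})+B\tau\,\mathbb P(e_k\ge b_k-\delta)+O(1).$$

*Proof.* Let $J$ be the last decision at which the algorithm switches or stops. Let $\hat u$ be the cutoff chosen then, with $\hat u=u_{\min}$ if it stops. Then
$$G\ge\tau U(\hat u)-\bar cN_J-B\tau\,\mathbb 1\{\text{the last experiment is completed and fails}\}.$$

After decision $j$, the current cutoff has estimate at least $b_j$, so $\bar\theta(u)\ge b_j-e_j$. Abandoning it at decision $j+1$ requires $\bar\theta(u)<b_{j+1}+e_{j+1}$, and hence $e_j+e_{j+1}>b_j-b_{j+1}$. This bounds $\bar c\,\mathbb EN_J$ by the first and third terms. By Lemma 1, apart from a negligible event, failure requires $\bar\theta(\hat u)\le\delta$ and hence $e_k\ge b_k-\delta$. This gives the fourth term.

Let $u^*$ be the largest viable cutoff with $\bar\theta(u^*)\ge0$, or $u_{\min}$ if there is none. Then $G^\circ=\tau U(u^*)$. Suppose $\hat u<u^*$, and let $u'$ be the smallest viable cutoff above $\hat u$.

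The cutoff $u'$ was a candidate at decision $J$. For $J=1$, all viable cutoffs were candidates. For $J>1$, the previous cutoff had estimate below $b_J\le m$, so it exceeds $\hat u$. As $u'$ was rejected, $\bar\theta(u')<m+e_J$, and Assumption 3 gives $u^*-u'\le(m+e_J)/\gamma$. Thus
$$G^\circ-\tau U(\hat u)\le\tau\Lambda\big((m+e_J)/\gamma+1/K\big).$$
This also holds trivially if $\hat u\ge u^*$. Using $e_J\le\sum_je_j$ and $K\ge\tau$ completes the proof. □

The next two lemmas concern the warm-up instance. Number the experiments $0,1,\dots$, and let $I$ be the last index. Experiment $i$ starts at time $s_i$ and targets $X^i$. Define
$$T_i=R^{-2/3}(\sqrt\tau+s_i),\qquad d_i=R^{1/3}(\theta-\eta_{X^i}+\delta),\qquad h(t,d)=\begin{cases}t+d&d\ge0,\\ \infty&d<0.\end{cases}$$
Let $h_i=h(T_i,d_i)$, with $h_i=\infty$ if experiment $i$ never starts. The *surrogate loss* is
$$L=\min\{w_0,h_I\},\qquad w_0=R^{-2/3}\tau\min\{1,r\theta_--1\},$$
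with $L=w_0$ if $I=\infty$. Note that $w_0\asymp\tau^{1/3}$ and $T_0\asymp\tau^{-1/6}$.

In all lower bounds, $\mathbb E$ and $\mathbb P$ refer to the following auxiliary prior unless subscripted. Draw $\nu$ uniformly from $[\theta_-+\tau^{-1/5},\theta_+-\tau^{-1/5}]$, and then draw $\theta\sim\mathcal N(\nu,1/\sqrt\tau)$.

The levels $x$ and the policy's choices contribute no factor involving $\theta$ to the likelihood. So, given $\nu$ and the history at a stopping time $s$, the variable $R^{1/3}\theta$ is Gaussian with precision $R^{-2/3}(\sqrt\tau+s)$. Let $\mathcal F_i$ denote this information at time $s_i$, including the choice of $X^i$. Given $\mathcal F_i$, we can write $d_i=(z+\xi)/\sqrt{T_i}$ with $z$ known.

**Lemma 3 (Reduction).** *Uniformly over all policies, the regret under the uniform prior is at least $(1-o(1))R^{2/3}\,\mathbb EL-O(\tau^{5/9})$.*

*Proof.* Fix $\theta\in\Theta$. We have $G^\circ\ge R\theta-\tau-r$. If no experiment succeeds, then $G\le0$ and $G^\circ-G\ge R^{2/3}w_0-r$. If experiment $I$ succeeds, then
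$$G^\circ-G\ge s_I+R(\theta-\eta_{X^I})-r .$$
When $s_I\ge R+\tau$, this is again at least $R^{2/3}w_0-r$.

Otherwise, apply Lemma 1 to the $O(\tau)$ experiments started before time $R+\tau$. Apart from a negligible event, $\theta-\eta_{X^I}\ge\bar\theta_{X^I}\ge-\delta$. Then $d_I\ge0$, and
$$G^\circ-G\ge R^{2/3}h_I-\sqrt\tau-R\delta-r .$$
On the negligible event, $G^\circ-G\ge-R$. So the regret at $\theta$ is at least $R^{2/3}\mathbb E_\theta L-O(\tau^{5/9})$.

Finally, the auxiliary prior has density at most $(1+o(1))/|\Theta|$ and puts negligible mass outside $\Theta$. Since $0\le L\le w_0$, averaging over $\Theta$ proves the claim. □

**Lemma 4 (One commitment).** *Define*
$$f(w)=\inf_{t>0,\,z\in\mathbb R}\mathbb E\min\big\{w,\,h\big(t,(z+\xi)/\sqrt t\big)\big\}.$$

*(a) The function $f$ is nondecreasing, $f(w)\le w$, and $f(w)\ge(1-o(1))(\frac{27}2\log w)^{1/3}$ as $w\to\infty$.*

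*(b) If experiment $i$ starts, then $\mathbb E[\min\{w,h_i\}\mid\mathcal F_i]\ge f(w)$.*

*(c) Uniformly over policies and $0<a\le\log\tau$, we have $a\,\mathbb P(h_0<a)=o(1)$.*

*Proof.* The first two claims in (a), and claim (b), follow from the definitions. For the last claim in (a), fix $\varepsilon\in(0,1)$ and let $z_w=(1-\varepsilon)\sqrt{2\log w}$.

If $z\le z_w$, the expectation is at least $w\Phi(-z_w)=w^{1-(1-\varepsilon)^2+o(1)}$, which exceeds the claimed bound. If $z>z_w$, then $z+\xi\ge(1-\varepsilon)z_w$ with probability $1-o(1)$. On this event,
$$h\ge t+\frac{(1-\varepsilon)z_w}{\sqrt t}\ge3\Big(\frac{(1-\varepsilon)z_w}2\Big)^{2/3}=(1-\varepsilon)^{4/3}\Big(\tfrac{27}2\log w\Big)^{1/3}.$$
The right side is below $w$ for large $w$. Let $\varepsilon\downarrow0$.

For (c), the conditional density of $d_0$ is at most $\sqrt{T_0}$. Hence $a\,\mathbb P(h_0<a)\le a\,\mathbb P(0\le d_0<a)\le a^2\sqrt{T_0}=o(1)$. □

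### A.2 Proof of Proposition 1

**Lower bound.** Let $w_{i+1}=f(w_i)$, and take a policy in $\Pi_k$. We claim that, for $1\le i\le k$,
$$\mathbb E[L\mid\mathcal F_i]\ge w_{k+1-i}\quad\text{on }\{I\ge i\}.$$
We use downward induction. On $\{I=i\}$, we have $L=\min\{w_0,h_i\}$. On $\{I>i\}$, which is empty for $i=k$, the induction hypothesis gives $\mathbb E[L\mid\mathcal F_{i+1}]\ge w_{k-i}$. Since $w_{k-i}\le w_0$,
$$\mathbb E[L\mid\mathcal F_i]\ge\mathbb E[\min\{w_{k-i},h_i\}\mid\mathcal F_i]\ge f(w_{k-i}).$$
This proves the claim. The same split at $i=0$ gives $\mathbb EL\ge\mathbb E\min\{w_k,h_0\}$. By Lemma 4(c),
$$\mathbb EL\ge\min\{w_k,\log\tau\}-o(1),\quad\text{uniformly in }k.\tag{1}$$

We have $\log w_0=(\frac13+o(1))\ell_1$. Lemma 4(a) and induction then give $w_i\ge(1-o(1))(\frac92\ell_i)^{1/3}$ for every fixed $i\ge1$. Lemma 3 finishes the lower bound.

**Upper bound.** Fix $\varepsilon\in(0,1/6)$, so that $(1+3\varepsilon)(1-2\varepsilon)>1$. For $q>0$, set
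$$z=(1+3\varepsilon)\sqrt{2q\ell_k},\qquad n=\lceil(Rz/2)^{2/3}\rceil,\qquad m=z/\sqrt n.\tag{2}$$
Since $\exp(\ell_k)=\ell_{k-1}$ for large $\tau$,
$$n+Rm=(1+o(1))(1+3\varepsilon)^{2/3}\big(\tfrac{27}2qR^2\ell_k\big)^{1/3},\qquad p:=e^{-(1-2\varepsilon)^2z^2/2}=o(\ell_{k-1}^{-q}).\tag{3}$$

In this proof we take $q=1/3$. Let $b=\varepsilon m$ and $t_i=16^i\lceil n/\varepsilon^2\rceil$, so that $t_0b^2\ge z^2$. We define a routine $P_k$, which is called while the running experiment has at least $\tau/2$ steps left. The routine $P_0$ stops all experimentation. For $k\ge1$, $P_k$ does the following:

1. Run $n$ more steps, and let $\bar y$ be the mean of their adjusted outcomes. Switch to $X_u$, where $u$ is the largest cutoff at most $\bar y-m$. If there is none, take $u=1/K$.
2. At each step $t_i\le\tau/2$ of the new experiment, compute the mean $\bar y_i$ of its adjusted outcomes. If $\bar y_i-u<2^{-i}b$, raise an *alarm* and call $P_{k-1}$.
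3. If there is no alarm, complete the experiment and stop.

Our policy starts an experiment on $\mathcal X$ and calls $P_k$. Let $J_k\ge0$ be the smallest uniform bound on $G^\circ$ minus the expected utility accrued after a call of $P_k$. Then $J_0\le R$. Write $\Delta=\theta-u$, and let $S$ be the time of the alarm, or zero if there is none. Since $G^\circ\le R\theta-\tau$,
$$J_k\le\sup_{\theta}\Big\{n+R\,\mathbb E_\theta\Delta^++\mathbb E_\theta S+J_{k-1}\,\mathbb P_\theta(\text{alarm})+R\,\mathbb P_\theta(\text{no alarm, failure})\Big\}.\tag{4}$$
We bound the terms in turn.

*Shortfall.* We have $\Delta^+\le m+|\bar y-\theta|+1/K$. Since $z\to\infty$, this gives $R\,\mathbb E_\theta\Delta^+\le(1+o(1))Rm$.

*Probability of an alarm.* The event $\Delta<2b$ requires $\bar y-\theta>m-2b$, so it has probability at most $p$. If $\Delta\ge2b$, an alarm at $t_i$ requires $\bar y_i-\theta<-b$, which has probability at most $\exp(-16^iz^2/2)$. Summing gives $\mathbb P_\theta(\text{alarm})\le3p$.

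*Time of the alarm.* An alarm at $t_i$ with $i\ge1$ requires $\bar y_{i-1}-\bar y_i>2^{-i}b$. Whatever $\Delta$ is, this difference is a centered Gaussian with variance at most $1/t_{i-1}$. Hence
$$\mathbb E_\theta S\le3p\,t_0+t_0\sum_{i\ge1}16^i\exp(-4^iz^2/32)=o(n).$$

*Failure without an alarm.* If $\Delta>\delta$, this has negligible probability by Lemma 1. Suppose $\Delta\le\delta$. The last check occurs after step $\tau/32$. Its threshold is at least $b(t_0/\tau)^{1/4}=\Omega(\tau^{-5/12})$, which is much larger than $\delta$. Passing it has probability at most $\exp(-\Omega(\tau^{1/6}))$.

By induction, $J_{k-1}=O(\tau^{2/3}\ell_{k-1}^{1/3})$, and this includes the case $k=1$. So $pJ_{k-1}=o(\tau^{2/3})$ by (3). Now (4) gives
$$J_k\le(1+o(1))(1+3\varepsilon)^{2/3}\big(\tfrac92R^2\ell_k\big)^{1/3}.$$
A second switch has probability at most $3p=o(1)$. Letting $\varepsilon\downarrow0$ sufficiently slowly completes the proof. □

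### A.3 Proof of Proposition 2

**Lower bound.** The case $k=1$ follows from Proposition 1. Let $k\ge2$, and take a policy in $\Pi_k^{\rm fix}$. Set $D=3\ell_k^{1/3}$. We may assume $\mathbb EL\le D$, since otherwise Lemma 3 already gives the bound. Define
$$A_j=R^{-2/3}(\sqrt\tau+N_j),\qquad a_j=\min\{A_j,w_0\},\qquad a_{k+1}=w_0 .$$
We first show that, for a universal $c_1\ge4$,
$$a_{j+1}\le c_1D\exp(32D^2a_j),\qquad 1\le j\le k.\tag{5}$$
This is immediate if $a_{j+1}\le4D$ or $A_j\ge w_0$, so assume neither.

Let $d$ be the value of $d_i$ for the latest experiment started at or before time $N_j$. If $d<0$, then either that experiment is the last and $L=w_0$, or another starts at time $N_{j+1}$ or later. In both cases $L\ge a_{j+1}$. Therefore
$$a_{j+1}\,\mathbb P(d<0)\le D.\tag{6}$$

By Markov's inequality, $\mathbb P(L\le4D)\ge3/4$. On this event no later experiment starts, so $d\le4D$.

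Condition on $\nu$ and the history at time $N_j$, or at the end of experimentation if that comes first. Then $d=(z+\xi)/\sqrt t$, where $z$ and $t\le A_j$ are known and $\xi$ is independent of them. Thus $\mathbb P(z+\xi\le4D\sqrt{A_j})\ge3/4$. Since $\mathbb P(\xi<-1)<1/4$, it follows that $\mathbb P(z\le4D\sqrt{A_j}+1)\ge1/2$. Consequently,
$$\mathbb P(d<0)\ge\tfrac12\Phi\big(-4D\sqrt{A_j}-1\big)\ge c_1^{-1}\exp(-32D^2A_j).$$
The last step uses $\inf_{y\ge0}e^{y^2}\Phi(-y)>0$. Together with (6), this proves (5).

Inverting (5) gives $a_j\ge\log(a_{j+1}/(c_1D))/(32D^2)$. Start from $a_{k+1}\asymp\tau^{1/3}$ and descend. We obtain $a_j=\Omega(\ell_{k+1-j}/\ell_k)$ for $j=k,\dots,2$. In particular, $a=\min\{a_2,\log\tau\}$ satisfies $\log a\ge(1-o(1))\ell_k$.

A second switch cannot occur before time $N_2$, so $L\ge\min\{a,h_0,h_1\}$. By Lemma 4,
$$\mathbb EL\ge\mathbb E\min\{a,h_1\}-a\,\mathbb P(h_0<a)\ge f(a)-o(1)\ge(1-o(1))\big(\tfrac{27}2\ell_k\big)^{1/3}.$$
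Now apply Lemma 3.

**Upper bound.** Use (2) with $q=1/3$ if $k=1$, and with $q=1$ if $k\ge2$. Run Ladder-OCP with $n_1=n$, $b_1=m$, and
$$n_j=\lceil\tau^{2/3}\ell_{k+1-j}\rceil,\qquad b_j=\varepsilon m\,(k+1-j)/k,\qquad 2\le j\le k .$$
Take $\hat\theta_j(u')$ to be the mean adjusted outcome of batch $j$, minus $u'$. Then $e_j$ is the absolute error of a Gaussian mean, or zero after stopping.

The first two terms of Lemma 2 sum to $(1+o(1))(n+Rm)$. Also, $m^2\asymp\tau^{-2/3}\ell_k^{2/3}$, so $n_jm^2/\ell_{k+1-j}\to\infty$ for $j\ge2$. Gaussian tail bounds and (3) give
$$\mathbb P(e_1>(1-2\varepsilon)m)=o(\ell_{k-1}^{-q}),\qquad \mathbb P\Big(e_j>\frac{\varepsilon m}{2k}\Big)=o(1/\ell_{k-j})\quad(j\ge2).$$

If $k=1$, the only remaining term is $B\tau\,\mathbb P(e_1\ge m-\delta)=o(\tau^{2/3})$, because $\delta=o(m)$.

If $k\ge2$, then $b_1-b_2\ge(1-\varepsilon)m$. All later gaps, and $b_k$ itself, equal $\varepsilon m/k$. So the $j$-th probability in the third term of Lemma 2 is $o(1/\ell_{k-j})$, while $N_{j+1}=O(\tau^{2/3}\ell_{k-j})$. The fourth term is $\tau\cdot o(1/\tau)$. All these terms are $o(\tau^{2/3})$.

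In both cases the regret is at most $(1+o(1))(n+Rm)$. Use (3) and let $\varepsilon\downarrow0$. □

### A.4 Proof of Proposition 3

We first show that $\mathbb EL\ge1/2$ for every policy, with no limit on switches. Let $d$ be the value of $d_i$ for the latest experiment with $T_i\le1$. If $L\le1$, this experiment is the last one and $0\le d\le1$.

Condition on $\nu$ and the history at the last time $s$ with $R^{-2/3}(\sqrt\tau+s)\le1$, or at the end of experimentation if that comes first. Then $d$ is Gaussian with precision at most one. Hence $\mathbb P(L\le1)\le1/\sqrt{2\pi}<1/2$, which gives $\mathbb EL\ge1/2$.

By Lemma 4(a), there is a universal $w^*\ge3$ such that $f(w)\ge(9\log w)^{1/3}$ for all $w\ge w^*$. If $\ell_k^{1/3}<w^*$, the bound just proved gives $\mathbb EL\ge\ell_k^{1/3}/(2w^*)$.

Otherwise, $\ell_i^{1/3}\ge w^*$ for all $i\le k$. Since $w_0\ge\tau^{1/9}$, we have $w_1\ge\ell_1^{1/3}$. Inductively,
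$$w_{i+1}\ge f(\ell_i^{1/3})\ge(3\log\ell_i)^{1/3}\ge\ell_{i+1}^{1/3},\qquad 1\le i<k .$$
So (1) gives $\mathbb EL\ge\ell_k^{1/3}-o(1)$. In both cases, Lemma 3 yields the claim with $c_0=1/(4w^*)$. □

### A.5 Proof of Proposition 4

**Estimation error.** Condition on the history before batch $j$, and write $n=n_j$. The batch is then i.i.d., and each $\hat\theta_j(u')$ is unbiased. Let
$$Z=\max_{u'}\Big|\sum_{i=1}^n\big(y_i\mathbb 1\{x_i\le u'\}-\mathbb E[y_i\mathbb 1\{x_i\le u'\}]\big)\Big|,$$
so that $e_j\le Z/(nu_{\min})$. Let $\epsilon_i$ be independent random signs, and let $\lambda>0$. Symmetrization gives
$$\mathbb Ee^{\lambda Z}\le\mathbb E\exp\Big(2\lambda\max_{u'}\Big|\sum_i\epsilon_iy_i\mathbb 1\{x_i\le u'\}\Big|\Big).$$

Given the data sorted by $x_i$, the inner sums are partial sums $S_l$ of independent symmetric variables. Lévy's inequality states that $\mathbb P(\max_l|S_l|>t)\le2\,\mathbb P(|S_n|>t)$; see Ledoux and Talagrand (1991) for both tools. Assumption 2 gives $\mathbb E\cosh(sy)\le\cosh(sB)e^{s^2/2}\le e^{s^2\sigma^2/2}$. Therefore
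$$\mathbb Ee^{\lambda Z}\le2\,\mathbb Ee^{2\lambda|S_n|}\le4\big(\mathbb E\cosh(2\lambda y)\big)^n\le4e^{2n\lambda^2\sigma^2}.$$
Chernoff's bound now yields
$$\mathbb P(e_j>s)\le4\exp\Big(-\frac{n_ju_{\min}^2s^2}{8\sigma^2}\Big),\qquad\text{and hence}\qquad\mathbb Ee_j=O(n_j^{-1/2}).\tag{7}$$

**Regret.** Write $L_j=\ell_{k+1-j}$, so that $1\le L_j\le L_{j+1}\le\exp(L_j)$. Since $k\le\log^*\tau$, we have $N_k=O(8^k\tau^{2/3}\log\tau)<\tau$, and Lemma 2 applies. By (7), $\sum_j\mathbb Ee_j=O(m)$. The first two terms of the lemma are therefore $O(\tau^{2/3}\ell_k^{1/3})$.

For $j<k$, we have $b_j-b_{j+1}=2^{-j}m$. Applying (7) to $e_j$ and $e_{j+1}$ with $s=2^{-j-1}m$ gives
$$\mathbb P(e_j+e_{j+1}>b_j-b_{j+1})\le p_j:=8\exp(-2^{j+2}L_j).$$
Moreover, $N_{j+1}=O(8^j\exp(L_j)/m^2)$. The third term is thus at most
$$O(m^{-2})\sum_{j\ge1}8^j\exp(1-2^{j+2})=O(\tau^{2/3}).$$

For the fourth term, $2^{-k}m\ge2^{-\log^*\tau}\tau^{-1/3}$ is much larger than $\delta$, so $b_k-\delta>2^{-k-1}m$. Since $L_k=\log\tau$, (7) bounds this term by $4B\tau\cdot\tau^{-8}$.

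Finally, by the proof of Lemma 2, a second switch has probability at most $\sum_jp_j\le8\sum_{j\ge1}\exp(-2^{j+2})<0.01$. □
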